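# Network Flows for Structured Sparse Learning with Submodular Penalties That Are Not Graph-Representable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal problem for a submodular penalty reduces to network flow when the underlying function is graph-representable. This covers all submodular functions of order three but fails at order four. We show that fast algorithms need neither a representing network nor a decomposition into small submodular terms. If every second difference of the function depends on boundedly many variables, the proximal problem is solved exactly by polylogarithmically many minimum-cost flow computations of near-linear size. Without this condition, for every symmetric submodular function of fixed order, it is solved within a factor $1+\varepsilon$ in time near-linear in the number of monomials.

## 1 Introduction

Many structured regularizers, including the group and fused Lasso, are convex relaxations of submodular functions [2, 18]. Learning with them takes one proximal step per iteration, and in general that step is as hard as submodular minimization.

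Kawahara and Yamaguchi [13] asked when network flows can do this work instead. They solved the graph-representable case by parametric maxflows, which covers every submodular function of order at most three. This route ends at order four, where representations need not exist [24]. Axiotis et al. [1] went further for sums of submodular functions of few variables each. For a polynomial that is submodular only as a whole, we know of no published exact method faster than general submodular minimization. Its time bound is cubic even when there are linearly many monomials.

The contribution of this paper has two parts.

1. We introduce the *width* of a set function, which measures how many variables a second difference involves. At bounded width, a sparse network describes the base polyhedron around any vertex up to a factor independent of the dimension (Theorem 2). This gives exact minimization and exact proximal operators in near-linear time (Theorem 5). Width two, with auxiliary variables, is precisely graph-representability.
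2. For symmetric functions of fixed order and arbitrary width, we give a near-linear time $(1+\varepsilon)$-approximation of the proximal problem (Theorem 8).

Sections 2 and 3 give the background. Section 4 constructs the networks, Section 5 gives the exact algorithm, and Section 6 treats arbitrary width. Sections 7–9 discuss related work, running times and what remains open. The proofs are collected in Appendix A.

## 2 Notations and Preliminaries

### 2.1 Submodular Functions

Let $[i]=\{1,\dots,i\}$ and $V=[d]$. Write $A+i=A\cup\{i\}$, $y(A)=\sum_{i\in A}y_i$ and $r_+=\max\{r,0\}$, and let $\mathbf e_i$ be the $i$th unit vector. Set functions are normalized by $F(\emptyset)=0$.

Each has a unique Möbius expansion $F(A)=\sum_{S\subseteq A}\mu_S$. The sets $S$ with $\mu_S\ne0$ are the *terms* of $F$, and their largest size is its *order*. With $Z'=Z\setminus\{i,j\}$, define the second difference

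$$q_{ij}(Z)=F(Z'+i)+F(Z'+j)-F(Z')-F(Z'+i+j)=-\sum_{\{i,j\}\subseteq S\subseteq Z+i+j}\mu_S. \tag{1}$$

The function is *submodular* if all these values are nonnegative. It is *symmetric* if $F(A)=F(V\setminus A)$ for all $A$.

An ordering $\sigma$ of $V$ defines the greedy vector $y^\sigma_i=F(P+i)-F(P)$, where $P$ is the set of predecessors of $i$. For submodular $F$, the residual

$$R_\sigma(A)=F(A)-y^\sigma(A)$$

is nonnegative and vanishes on prefixes of $\sigma$. The Lovász extension is $\widehat F(x)=\langle y^\sigma,x\rangle$, where $\sigma$ *sorts* $x$ in nonincreasing order. It is convex, and $y^\sigma$ is a subgradient at $x$ [2].

Numerical inputs are integers of absolute value at most $M\ge2$. The notation $\tilde O$ hides powers of the logarithms of the input size, $M$ and $1/\varepsilon$.

### 2.2 Flow Terminology

Networks may have parallel arcs. The cut function $\kappa_{\mathcal N}(A)$ is the total capacity of the arcs leaving $A$. We shall solve problems of the form

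$$\min_{x\in[0,N]^V}\ \langle g,x\rangle+\sum_{a=(u,v)}c_a\,(x_u-x_v-\beta_a)_+,\qquad c\ge0. \tag{2}$$

Add a ground vertex and enforce the box by arcs of large capacity. Then (2) is the linear programming dual of a minimum-cost flow problem with capacities $c$ and costs $\beta$. By a *minimum-cost flow computation* we mean one that also returns optimal vertex prices. We use two known results.

**(F1)** On a network of size $m$ with integer data bounded by $M$, such a computation takes $m^{1+o(1)}\log^{O(1)}M$ time with high probability ([5], with prices from [3]). By a recent preprint of Wice [23, Theorem 2.1], it takes $\tilde O(m)$ expected time.

**(F2)** Let a connected undirected graph have $m$ edges, positive integer weights at most $M$, and cut function $h$. In $\tilde O(m)$ time one can construct a family $\mathcal C$ of nontrivial vertex sets, with each vertex in $\tilde O(1)$ of them. With high probability, every indicator vector can be written as

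$$\mathbf 1_A=\text{const}\cdot\mathbf 1+\sum_{C\in\mathcal C}v_C\frac{\mathbf 1_C}{h(C)},\qquad \|v\|_1\le\Gamma\,h(A),$$

for a known $\Gamma=\tilde O(1)$. This is the dual form of the congestion approximators of [20, 19, 16], stated in [23, Lemma 3.2].

## 3 Penalties via Convex Relaxation of Submodular Functions

We consider both types of penalty treated in [13]. One is $\widehat F$ itself. The other, for nondecreasing $F$ with positive singleton values, is

$$\Omega_{F,p}(w)=\max\Big\{\sum_i t_i^{1-1/p}|w_i| : t\ge0,\ t(A)\le F(A)\text{ for all }A\Big\}.$$

The proximal operator of $\lambda\Omega$ maps $z$ to the minimizer of $\frac12\|w-z\|^2+\lambda\Omega(w)$. For $\widehat F$ and for $p=2,\infty$, it is obtained from

$$x^*=\operatorname*{argmin}_x\ \widehat F(x)-\langle b,x\rangle+\tfrac12\sum_i a_ix_i^2,\qquad a_i>0, \tag{3}$$

by the following standard reductions [2, 13, 18].

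- For $\lambda\widehat F$, apply (3) to $\lambda F$ with $a=\mathbf 1$ and $b=z$.
- For $\lambda\Omega_{F,\infty}$, do the same with $b=|z|$, and return $w_i=\operatorname{sign}(z_i)(x_i^*)_+$.
- For $\lambda\Omega_{F,2}$, discard the coordinates with $z_i=0$. Apply (3) to $F$ with $a_i=z_i^2$ and $b=0$, and return $w_i=z_i(1-\lambda\sqrt{-x_i^*})_+$.

Put $F_\alpha(A)=F(A)-b(A)+\alpha\,a(A)$. Its smallest and largest minimizers are $\{x^*>\alpha\}$ and $\{x^*\ge\alpha\}$ [2, Chapter 8]. Whenever $a\ge0$, submodularity gives

$$\begin{aligned}F_{\alpha'}(B\cap A)-F_{\alpha'}(B)&\le F_\alpha(A)-F_\alpha(A\cup B)&&(\alpha'\ge\alpha),\\ F_{\alpha'}(B\cup A)-F_{\alpha'}(B)&\le F_\alpha(A)-F_\alpha(A\cap B)&&(\alpha'\le\alpha).\end{aligned} \tag{4}$$

## 4 Penalties of Bounded Width

### 4.1 Width and Representability

Let $E$ be the set of pairs contained in some term of $F$. For $e=ij\in E$, let $N(e)$ be the union of the terms containing $e$. By (1), $q_{ij}(Z)$ depends only on $Z\cap N(e)$.

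**Definition 1.** Let $\omega\ge2$. A function has *width at most $\omega$* if $|N(e)|\le\omega$ for all $e\in E$. It is *$\omega$-representable* if

$$F(A)=\min_{Y\subseteq W}\sum_\nu F_\nu(A\cup Y)+\text{const},$$

where each $F_\nu$ is a submodular function on $V\cup W$ of width at most $\omega$. The *size* $m$ of the representation is $|V\cup W|$ plus the total number of terms.

A submodular function of width two is a cut function plus a modular function. Thus 2-representable means graph-representable.

**Theorem 2.** *Let $F$ be given as a sum of submodular functions of width at most $\omega$, of total size $m$, and let $K=2\omega^{46}$. For every ordering $\sigma$, one can construct in $\tilde O(\omega^{O(1)}m)$ time a network $\mathcal N_\sigma$ on $V$, with at most $\omega^4m$ arcs, such that:*

1. *$R_\sigma(A)\le\kappa_{\mathcal N_\sigma}(A)\le K\,R_\sigma(A)$ for all $A\subseteq V$.*
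2. *For every ordering $\tau$ there is a signed flow $f$ with*
$$y^\tau-y^\sigma=\sum_{a=(u,v)}f_a(\mathbf e_u-\mathbf e_v),\qquad|f_a|\le c_a,$$
*where $f_a=0$ unless $u$ precedes $v$ in $\tau$.*

### 4.2 Network Construction

It suffices to treat one summand and take the union of the resulting networks. Number the elements so that $\sigma=(1,\dots,d)$. For $ij\in E$ with $j<i$, put

$$T_{ij}(A)=\begin{cases}q_{ij}\big([j-1]\cup(A\cap[i-1])\big)&\text{if }i\in A,\ j\notin A,\\0&\text{otherwise.}\end{cases}$$

We shall see that these nonnegative quantities sum to $R_\sigma(A)$. They need not be submodular.

Call two pairs of $E$ adjacent if some term contains both. Let $D_r(e)$ be the ball of radius $r$ around $e$, so that $|D_r(e)|\le\omega^{2r}$. Define the local residual

$$L_r(e,A)=\max_{e'\in D_r(e)}T_{e'}(A).$$

For each $e\in E$ and $u\in N(e)$, proceed as follows.

1. Start from $X=\{u\}$. While $L_9(e,X)>0$, take a pair $ij$ with $j<i$ attaining this maximum, and add $j$ to $X$.
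2. For $v\in N(e)\setminus\{u\}$, let $\gamma_e(u,v)$ be the least value of $L_9(e,X)$ among the sets $X$ of this sequence that omit $v$.
3. If $\gamma_e(u,v)>0$, create an arc $(u,v)$ of capacity $2\omega^{18}\gamma_e(u,v)$. We say that $e$ *owns* this arc.

The last set of the sequence has local residual zero. So an arc $(u,v)$ exists only if $v$ is eventually added, which implies $v<u$.

### 4.3 Examples

Every sum of submodular functions of at most $\omega$ variables each is $\omega$-representable. Bounded width also allows terms that are not submodular. Take arbitrary functions of at most $k$ variables each, with every pair of variables occurring together in at most $D$ of them. If their sum is submodular, Theorem 2 applies with $\omega=kD$. Overlapping patches of an image have this form. Such a sum need not admit any decomposition into small submodular functions.

**Proposition 3.** *For every $d\ge5$ there is a symmetric submodular function of order four and width at most eight such that, whenever it is written as a sum of submodular functions on $V$, some summand depends on all $d$ variables.*

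Adding the four-variable function of [24] on new elements gives a function of the same order and width bound that is not graph-representable either.

## 5 Minimum-Cost Flows for the Proximal Operator

### 5.1 Algorithm Description

We first minimize a function $F$ as in Theorem 2. The algorithm keeps a list $\Sigma$ of orderings whose mean residual, at an unknown minimizer, is at most $\Delta$. Each phase halves $\Delta$.

**Algorithm 1.** Let $\Sigma$ consist of any one ordering. Put $\Delta=2mM$ and $\eta=1/(8K)$. While $\Delta\ge1$, do the following.

1. Let $\bar y$ be the mean of $y^\sigma$ over $\Sigma$. Take the union of the networks $\mathcal N_\sigma$, with capacities divided by $|\Sigma|$. Let $C$ be its total capacity and $N=\lceil8C\rceil+1$.
2. Put $\beta_1=-1$, $\beta_2=0$, and $\beta_{r+1}=\beta_r+1+\lfloor\eta\beta_r\rfloor$ for $r\ge2$. Stop at the first $\beta_\ell>N$. Define
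$$G(x)=\sum_{a=(u,v)}c_a(x_u-x_v)_+,\qquad H(x)=\sum_{a=(u,v)}c_a\sum_{r=1}^{\ell}(x_u-x_v-\beta_r)_+.$$
3. For $t=1,\dots,n$, where $n=8K\ell$, find a minimizer $x^t$ over $[0,N]^V$ of
$$\Psi_t(x)=H(x)+t\eta\,G(x)+\langle\bar y+y^1+\dots+y^{t-1},x\rangle.$$
Let $\tau_t$ sort $x^t$, and put $y^t=y^{\tau_t}$.
4. Replace $\Sigma$ by $(\tau_1,\dots,\tau_n)$ and halve $\Delta$.

Finally, return the best prefix of an ordering in $\Sigma$.

Each minimization in Step 3 is an instance of (2).

**Lemma 4.** *Algorithm 1 returns a minimizer of $F$.*

### 5.2 Parametric Formulation

We now bisect on the parameter of $F_\alpha$, as is done for cut functions in [12, 4].

**Theorem 5.** *Let $F$ be $\omega$-representable, with a given representation of size $m$, and put $Q=(\omega\log(mM))^{O(1)}$. A minimizer of $F$ and the exact solution of (3) can be found deterministically with $Q$ minimum-cost flow computations and $mQ$ additional time. Each computation has at most $mQ$ arcs and $O(\log(mM))$-bit data.*

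For fixed $\omega$ and polynomially bounded data, the proximal operators of $\widehat F$, $\Omega_{F,\infty}$ and $\Omega_{F,2}$ therefore take $m^{1+o(1)}$ time using [5], or $\tilde O(m)$ expected time using [23]. For $p=2$, the output is exact up to evaluating the final square roots.

## 6 Penalties of Bounded Order

A function of order four can have width $d$. We treat this case for symmetric $F$, the higher-order analogue of the generalized fused Lasso.

Put $\chi_S(A)=(-1)^{|A\cap S|}$. The Fourier expansion of a symmetric function is

$$F=\sum_{S\neq\emptyset}\varphi_S(\chi_S-1),$$

where only sets of even size occur. At order $k$, there are at most $2^k$ nonzero coefficients per term. Let $h_{ij}$ be the mean of $q_{ij}(Z)$ over all $Z$, and let $h$ be the cut function of the undirected graph with these weights.

**Lemma 6.** *If $F$ is symmetric, submodular and of order at most $k$, then for every $A\subseteq V$,*

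$$h(A)\le8k^2F(A)\qquad\text{and}\qquad\sum_{S\text{ split by }A}\varphi_S^2\le9^k\,h(A)^2.$$

Here $A$ *splits* $S$ if $S$ meets both $A$ and its complement. The first inequality puts an optimal cut in a small $\ell_1$-ball in the coordinates of (F2). The second bounds the variance, in those coordinates, of a subgradient estimated from one random monomial.

**Lemma 7.** *Fix $k$. Let $F$ be as in Lemma 6, let $m$ be $d$ plus its number of terms, and let $0<\varepsilon\le1$. For distinct $s,t\in V$, the problem $\min\{F(A):s\in A,\ t\notin A\}$ can be solved within a factor $1+\varepsilon$, with high probability, in $\tilde O(m/\varepsilon^2)$ operations.*

**Theorem 8.** *Under the same assumptions, let $P(w)=\frac12\|w-z\|^2+\lambda\widehat F(w)$ with $\lambda>0$. A randomized algorithm using $\tilde O(m/\varepsilon^2)$ operations returns $w$ with $P(w)\le(1+\varepsilon)\min P$, with probability at least $2/3$.*

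In these two statements, real arithmetic and exponentials have unit cost.

## 7 Related Work

Graph representations of cubic functions go back to Billionnet and Minoux, and [13] applies them to proximal problems. At order four, even recognizing submodularity is coNP-complete; see Deza and Hall [7] for this and for sufficient certificates. Our algorithms take submodularity as a promise.

The closest algorithm is that of Axiotis et al. [1]. They approximate the residual of each submodular summand by a directed cut, using the construction of Devanur et al. [6]. Our capacities are a localized form of that construction. The new difficulty is that the local pieces $T_{ij}$ are not submodular, and by Proposition 3 they cannot in general be made so.

Step 3 of Algorithm 1 is optimistic follow-the-regularized-leader [21]. Measuring progress by the objective gap plus the error of the tangent at an optimum also appears in Wice [23].

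Section 6 uses congestion approximators as preconditioners, following Sherman [22], and as coordinates, as in [23]. It combines them with exponentiated gradient [14]. The first part of Lemma 6 is in the spirit of Nisan and Szegedy [17]. Feldman, Kothari and Vondrák [8] related a pair coefficient of a submodular function to the squared coefficients above it.

## 8 Runtime Comparisons

We compare worst-case bounds for polynomially bounded data. A subgradient of an explicit polynomial of fixed order costs $\tilde O(m)$, so the general method of Lee, Sidford and Wong [15] takes $\tilde O(dm+d^3)$ time.

| Function | Earlier method | This paper |
|---|---|---|
| Graph-representable | Parametric maxflow [9, 13] | Included in Theorem 5 |
| Sum of small submodular functions | $\tilde O(1)$ maxflows [1] | Included in Theorem 5 |
| Bounded width, exact | $\tilde O(dm+d^3)$ | $\tilde O(1)$ minimum-cost flows |
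| Symmetric, fixed order, factor $1+\varepsilon$ | $\tilde O(dm+d^3)$ | $\tilde O(m/\varepsilon^2)$ |

The powers of $\omega$ are large and have not been optimized. We report no experiments.

## 9 Conclusions

Network flows solve the proximal problem whenever the second differences of a submodular function are local, even if no network represents the function. Fixed order alone suffices for near-linear time approximation in the symmetric case. We have not obtained an exact near-linear algorithm for fixed order and unbounded width. A version of Theorem 2 with $K$ polylogarithmic in $d$ at fixed order would give one.

## Appendix A Proofs

### Theorem 2

Both properties are preserved by sums, so let $F$ have width at most $\omega$ and let $\sigma=(1,\dots,d)$.

**An exchange formula.** Let $\tau_{<i}$ denote the set of predecessors of $i$ in $\tau$. Transform $\tau$ into $\sigma$ by moving $j=1,2,\dots$ forward to position $j$, using adjacent swaps. The element $j$ passes each $i>j$ that precedes it in $\tau$. At that moment the set in front of both is

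$$X_{ij}=[j-1]\cup\tau_{<i}.$$

The swap moves the amount $q_{ij}(X_{ij})$ from coordinate $i$ of the greedy vector to coordinate $j$. Hence

$$y^\tau-y^\sigma=\sum_{j<i,\ i\in\tau_{<j}}q_{ij}(X_{ij})(\mathbf e_i-\mathbf e_j). \tag{5}$$

Let $\tau_A$ list $A$ in increasing order, followed by its complement in increasing order. Taking $\tau=\tau_A$ and summing (5) over $A$ gives

$$R_\sigma(A)=\sum_{e\in E}T_e(A). \tag{6}$$

**Claim A.** *Let $Z_0\subseteq Z\subseteq Z_1\subseteq V\setminus\{i\}$, and let $j\in Z_1\setminus Z_0$ with $ij\in E$. Put $Z^l=Z_0\cup(Z_1\cap[l-1])$. Then some $l\in Z_1\setminus Z_0$ with $il\in D_2(ij)$ satisfies*

$$q_{ij}(Z)\le\omega^4q_{il}(Z^l).$$

*Proof.* The function $g(Y)=F(Y)-F(Y+i)$ on subsets of $V\setminus\{i\}$ is nondecreasing, with increments $q_{il}$. Put $J=(Z_1\setminus Z_0)\cap N(ij)$ and $\psi(Y)=g(Y\cup J)-g(Y)$. Then

$$q_{ij}(Z)=q_{ij}\big(Z_0\cup(Z\cap J)\big)\le\psi(Z_0),\qquad\psi(Z_1)=0.$$

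Add the elements $l\in Z_1\setminus Z_0$ to $Z_0$ in increasing order. Adding $l$ decreases $\psi$ by

$$q_{il}(Z^l)-\big[g((Z^l\cup J)+l)-g(Z^l\cup J)\big]\le q_{il}(Z^l).$$

If $l\in J$, then $il\in D_1(ij)$. If $l\notin J$, the bracket equals $q_{il}(Z^l\cup J)$. In that case the decrease is zero unless $il\in E$ and some $l'\in J$ lies in $N(il)$. Then $il'$ is within distance one of both $il$ and $ij$.

Thus only pairs $il\in D_2(ij)$ contribute, and there are at most $\omega^4$ of them. ∎

**Claim B.** *Let $ij\in E$ with $j<i$, $i\in A$ and $j\notin A$. If $X\supseteq A$ or $X\subseteq A$, then*

$$T_{ij}(X)\le\omega^4L_2(ij,A).$$

*Proof.* Put $Z=[j-1]\cup(X\cap[i-1])$, so that $T_{ij}(X)\le q_{ij}(Z)$.

If $X\supseteq A$, apply Claim A with $Z_0=A\cap[i-1]$ and $Z_1=[i-1]$. Here $q_{il}(Z^l)=T_{il}(A)$.

If $X\subseteq A$, exchange the roles of $i$ and $j$ in Claim A, and take $Z_0=[j-1]$ and $Z_1=[j-1]\cup A$. Here $q_{jl}(Z^l)=T_{lj}(A)$. ∎

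Suppose $X$ is the union, or the intersection, of a nonempty family of sets $A_\nu$. If $i\in X$ and $j\notin X$, then some $A_\nu$ also contains $i$ and omits $j$. Claim B therefore gives

$$L_r(e,X)\le\omega^4\max_\nu L_{r+2}(e,A_\nu). \tag{7}$$

**Claim C.** *Let $e=ij\in E$ and $X\subseteq V\setminus\{i,j\}$ with $q_{ij}(X)>0$. Put $X^+=X+i+j$. Ignoring directions, $i$ and $j$ are connected by arcs $(u,v)$ owned by $e$ that have $u\in X^+$, $v\notin X$ and capacity at least $q_{ij}(X)$.*

*Proof.* Take any partition $N(e)=I\cup J$ with $i\in I$ and $j\in J$. Let $\gamma$ be the largest $\gamma_e(u,v)$ with $u\in X^+$ and $v\notin X$ in different parts. It suffices to prove $q_{ij}(X)\le2\omega^{18}\gamma$.

For each such $(u,v)$, the construction provides a set $A_{uv}$ that contains $u$, omits $v$, and has $L_9(e,A_{uv})\le\gamma$. Define

$$U_1=\bigcup_{u\in I\cap X^+}\ \bigcap_{v\in J\setminus X}A_{uv},\qquad U_2=\bigcup_{u\in J\cap X^+}\ \bigcap_{v\in I\setminus X}A_{uv}.$$

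All four index sets are nonempty. The set $U_1$ contains $I\cap X^+$ and avoids $J\setminus X$, and symmetrically for $U_2$. Hence

$$i\in P_1:=U_1\setminus U_2,\qquad j\in P_2:=U_2\setminus U_1.$$

Within $N(e)$ we also have $U_1\cap U_2\subseteq X\subseteq U_1\cup U_2$. Change $X$ outside $N(e)$ so that these inclusions hold everywhere. This does not affect $q_{ij}(X)$.

Apply Claim A with fixed element $j$ to the interval from $X\setminus P_1$ to $X\cup P_1$. It yields $i'\in P_1$, with $i'j\in D_2(e)$, such that

$$q_{ij}(X)\le\omega^4q_{i'j}(X'),\qquad X'=(X\setminus P_1)\cup(P_1\cap[i'-1]).$$

Apply it again with fixed element $i'$ to the interval from $X'\setminus P_2$ to $X'\cup P_2$. We obtain $j'\in P_2$, with $i'j'\in D_4(e)$, such that

$$q_{ij}(X)\le\omega^8q_{i'j'}(Y),\qquad Y=(U_1\cap U_2)\cup(U_1\cap[i'-1])\cup(U_2\cap[j'-1]). \tag{8}$$

The set $Y$ contains neither $i'$ nor $j'$. The sets $Y+i'$ and $Y+j'$ have the same form as $Y$, with one prefix lengthened. By distributivity, each is a union of intersections of prefixes and sets $A_{uv}$. Every $T_{e'}$ vanishes on prefixes, so two applications of (7) give

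$$L_5(e,Y+i'),\ L_5(e,Y+j')\le\omega^8\gamma.$$

By (1), $T_{e'}$ is a sum of functions each depending only on the variables of one term containing $e'$. Its second difference in $i',j'$ is therefore zero unless $e'\in D_1(i'j')\subseteq D_5(e)$. Take the second difference of (6) and drop the nonpositive contributions:

$$q_{i'j'}(Y)\le\sum_{e'\in D_1(i'j')}\big(T_{e'}(Y+i')+T_{e'}(Y+j')\big)\le2\omega^{10}\gamma.$$

Together with (8), this proves the claim. ∎

**Property 2.** Route each nonzero summand of (5) along a simple path given by Claim C for $X=X_{ij}$. Different pairs own different arcs, so $|f_a|\le c_a$.

Consider an arc $(u,v)$ on such a path. Since $v\notin X_{ij}$, we have $u>v\ge j$. As $u\in X_{ij}+i+j$, it follows that $u\in\tau_{<i}+i$. But $v\notin\tau_{<i}$ and $v\ne u$, so $u$ precedes $v$ in $\tau$.

**Property 1.** Apply property 2 to $\tau_A$. Every arc $(u,v)$ has $v<u$, so only arcs leaving $A$ can carry flow. Thus $R_\sigma(A)\le\kappa_{\mathcal N_\sigma}(A)$.

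Conversely, suppose $e$ owns an arc $(u,v)$ leaving $A$. The sequence that starts from $\{u\}$ eventually adds $v$. Consider its first step that adds an element $j\notin A$, through a pair $ij$. The current set $X$ is contained in $A$, so it omits $v$. By Claim B,

$$\gamma_e(u,v)\le L_9(e,X)=T_{ij}(X)\le\omega^4L_{11}(e,A).$$

Each pair owns at most $\omega^2$ arcs and lies in at most $\omega^{22}$ balls of radius 11. By (6),

$$\kappa_{\mathcal N_\sigma}(A)\le2\omega^{24}\sum_{e}L_{11}(e,A)\le2\omega^{46}R_\sigma(A).$$

**Size and time.** We have $|E|\le\omega^2m$, and each sequence takes at most $\omega^{18}$ steps. Each $T_{e'}$ is evaluated $\omega^{O(1)}$ times in total, by scanning the terms that contain $e'$. ∎

### Proposition 3

Consider the quadruples

$$S_t=\{t,t+1,t+2,t+3\}\quad(1\le t\le d-3),\qquad S'_t=\{t,t+1,t+3,t+4\}\quad(1\le t\le d-4).$$

Let $w_{ij}$ count the quadruples containing $ij$, except that $w_{t+1,t+3}=1$ for $1\le t\le d-4$. Put

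$$F=\sum_t(1-\chi_{S_t})+\sum_t(1-\chi_{S'_t})+\sum_{ij}w_{ij}(1-\chi_{ij}).$$

This function is symmetric. Every term lies within five consecutive elements, so the width is at most eight. Moreover,

$$q_{ij}=4\Big(w_{ij}+\sum_{S}\chi_{S\setminus\{i,j\}}\Big),$$

where $S$ runs over the quadruples containing $ij$. This is nonnegative for the ordinary pairs. The exceptional pair $\{t+1,t+3\}$ lies in exactly $S_t$, $S_{t+1}$ and $S'_t$, so

$$q_{t+1,t+3}=4(1+\chi_{t,t+2}+\chi_{t+2,t+4}+\chi_{t,t+4}).$$

This equals 16 when $t,t+2,t+4$ are on the same side, and 0 otherwise. Hence $F$ is submodular.

In a decomposition of $F$ into submodular functions, the corresponding second difference $q'$ of each summand must vanish wherever $q_{t+1,t+3}$ does. Therefore $q'\chi_{t,t+2}=q'\chi_{t+2,t+4}$. Averaging over all sets shows that the summand has equal Fourier coefficients at $S_t$ and $S_{t+1}$.

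Some summand has a nonzero coefficient at $S_1$. It then has one at every $S_t$, so it depends on every variable. ∎

### Lemma 4

Fix a minimizer $A^*$. We show that $F(A^*)-\bar y(A^*)\le\Delta$ at the start of every phase. This holds initially. In a phase where it holds, Theorem 2 gives

$$G(N\mathbf 1_{A^*})\le NK\Delta.$$

We also have $0\le H\le C+\ell G$. Put

$$\Phi_t(x)=H(x)+t\eta G(x)+\langle y^1+\dots+y^t,x\rangle,$$

so that $\Phi_t=\Psi_t+\langle y^t-\bar y,\cdot\rangle$ for $t\ge1$. All minima below are over $[0,N]^V$.

Fix $t$, and write $r_a(x)=x_u-x_v$ for $a=(u,v)$. Averaging property 2 over $\Sigma$ gives

$$\langle y^t-\bar y,x\rangle=\sum_af_ar_a(x),\qquad|f_a|\le c_a,$$

where $r_a(x^t)\in[0,N]$ whenever $f_a\ne0$. For each such arc, let $\beta_a^-<r_a(x^t)<\beta_a^+$ be the nearest breakpoints strictly on either side. Both are within $1+\eta r_a(x^t)$ of $r_a(x^t)$. Define

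$$D(x)=\sum_{a:\,f_a\ne0}c_a\big[(r_a(x)-\beta_a^+)_++(\beta_a^--r_a(x))_+\big].$$

This function vanishes near $x^t$. Also $\Psi_t-D$ is convex, because $H$ has hinges at both breakpoints and $(r-\beta)_+-(\beta-r)_+$ is linear. So $x^t$ is a local, hence global, minimizer of $\Psi_t-D$ on the box. That is,

$$\Psi_t(x)\ge\Psi_t(x^t)+D(x).$$

The bracket in $D$ is at least $|r_a(x)-r_a(x^t)|-1-\eta r_a(x^t)$. Consequently,

$$\Phi_t(x)-\Phi_t(x^t)\ge D(x)+\sum_af_a\big(r_a(x)-r_a(x^t)\big)\ge-C-\eta G(x^t).$$

Since $\Phi_t(x^t)=\Phi_{t-1}(x^t)+\eta G(x^t)+\widehat F(x^t)$, we obtain

$$\min\Phi_t\ge\min\Phi_{t-1}+\widehat F(x^t)-C.$$

Sum over $t$, use $\min\Phi_0\ge0$, and bound $\min\Phi_n$ by its value at $N\mathbf 1_{A^*}$. This gives

$$\sum_t\widehat F(x^t)-nC\le C+(\ell+n\eta)NK\Delta+N\sum_ty^t(A^*).$$

Dividing by $nN$,

$$\frac1n\sum_t\Big(\big[\widehat F(x^t/N)-F(A^*)\big]+\big[F(A^*)-y^t(A^*)\big]\Big)\le\frac14+\frac\Delta4\le\frac\Delta2. \tag{9}$$

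The value $\widehat F(x^t/N)$ is a convex combination of the values of $F$ on prefixes of $\tau_t$, including $\emptyset$. So both brackets are nonnegative. The second bracket gives the invariant for the next phase.

In the last phase $\Delta/2<1$. The first bracket then gives a prefix of value less than $F(A^*)+1$, which is optimal by integrality. ∎

### Theorem 5

**Minimization.** Apply Algorithm 1 to $\tilde F=\sum_\nu F_\nu$ on $V\cup W$. We may assume $\omega\le m$. In every phase $C\le(mM)^{O(1)}$. Since $\beta_3=1$ and $\beta_{r+1}\ge(1+\eta)\beta_r$ thereafter,

$$\ell=O(K\log(mM)),\qquad n=O(K^2\log(mM)).$$

There are $O(\log(mM))$ phases. Each instance of (2) has $O(\omega^4m\ell|\Sigma|)$ arcs, and multiplying its objective by $8K|\Sigma|$ makes its data integral. A greedy vector is computed by crediting each term to its last element. This proves the bounds for minimization.

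**Problem (3).** Put $a_i=b_i=0$ on $W$, and define $\tilde F_\alpha$ as in Section 3. Each minimizer of $\tilde F_\alpha$ restricts to a minimizer of $F_\alpha$. We maintain closed intervals, each with a pair of sets $L\subseteq U$, such that:

- for every $\alpha$ in the interval, some minimizer of $\tilde F_\alpha$ lies between $L$ and $U$;
- the interval contains $x_i^*$ for all $i\in V\cap(U\setminus L)$.

The optimality condition for (3) gives $|x_i^*|\le(2m+1)M$. We start from this range with $L=\emptyset$ and $U=V\cup W$.

In each round, find a minimizer $A$ between $L$ and $U$ at the midpoint of each interval. Give $(L,A)$ to the upper half and $(A,U)$ to the lower half, discarding pairs of equal sets. The first invariant is preserved by (4), and the second by the description of the minimizers of $F_\alpha$.

The blocks $U\setminus L$ form an ordered partition of $V\cup W$. In the functions $B\mapsto\tilde F(L\cup B)-\tilde F(L)$, each term contributes only to the lowest block that it meets. Fixing variables does not increase width. So one round is a single minimization of size $O(m)$, after scaling by a power of two.

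If $x^*$ takes the value $\alpha$ exactly on the set $B$, then $\{x^*>\alpha\}$ and $\{x^*\ge\alpha\}$ have equal values of $F_\alpha$. Hence $\alpha\,a(B)$ is an integer. After $O(\log(mM))$ rounds the intervals are shorter than $a(V)^{-2}$. Then $x_i^*$ is the only fraction in its interval with denominator at most $a(V)$, and continued fractions recover it. ∎

### Lemma 6

Let $g(s,t)$ be the multilinear extension of $F$ at $s\mathbf 1_A+t\mathbf 1_{V\setminus A}$. Put

$$c(s,t)=g(s,0)+g(0,t)-g(s,t).$$

This polynomial has degree at most $k$ and vanishes on the axes. Its mixed derivative is the sum of the multilinear extensions of $q_{ij}$ over $i\in A$ and $j\notin A$, which is nonnegative on $[0,1]^2$. So on this square,

$$0\le c\le c(1,1)=2F(A).$$

Bernstein's inequality states that $|p'(1/2)|\le2k\max_{[0,1]}|p|$ for polynomials of degree at most $k$. Applying it in each variable gives

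$$h(A)=\partial_s\partial_tc(\tfrac12,\tfrac12)\le8k^2F(A).$$

For the second inequality, let $q=q_{ij}\ge0$, with a uniformly random argument. Bonami's inequality $\mathbb Eq^4\le9^k(\mathbb Eq^2)^2$ [10] and Hölder's inequality $(\mathbb Eq^2)^3\le(\mathbb Eq)^2\,\mathbb Eq^4$ give $\mathbb Eq^2\le9^kh_{ij}^2$. By Parseval's identity,

$$\mathbb Eq^2=16\sum_{S\supseteq\{i,j\}}\varphi_S^2.$$

Sum over $i\in A$ and $j\notin A$, and use $\sum h_{ij}^2\le h(A)^2$. ∎

### Lemma 7

By Lemma 6, each $S$ with $\varphi_S\ne0$ lies in one component of the graph $h$. If $s$ and $t$ are in different components, the component of $s$ has value zero. Otherwise restrict to their common component and apply (F2) after scaling the weights to integers. The optimum OPT is then a positive integer.

We describe a test which, given $\theta\ge(1+\varepsilon)\mathrm{OPT}$, finds a feasible set of value less than $\theta$ with probability at least $3/4$. Repetition and binary search over powers of $1+\varepsilon$ then give a factor $(1+\varepsilon)^2$, and we rescale $\varepsilon$.

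**Setup.** Let $n=O(m)$ be the number of nonzero $\varphi_S$. Only $\tilde O(1)$ sets $C\in\mathcal C$ separate $s$ and $t$. If one has $F(C)<\theta$, return it or its complement. Otherwise Cauchy–Schwarz and Lemma 6 give, for each of them,

$$\theta\le F(C)\le2\sum_{S\text{ split by }C}|\varphi_S|\le2\cdot3^k\sqrt n\,h(C). \tag{10}$$

Put $\rho=8k^2\Gamma\theta$. We minimize the convex function

$$\Lambda(x)=\widehat F(x)-\theta(x_s-x_t)$$

over the convex hull $\mathcal X$ of the points $\pm\rho\mathbf 1_C/h(C)$. Adding a constant vector does not change $\Lambda$. By (F2) and Lemma 6, $\mathcal X$ contains the indicator of an optimal set up to such a vector. Hence

$$\min_{\mathcal X}\Lambda\le\mathrm{OPT}-\theta\le-\varepsilon\theta/2.$$

Conversely, $\widehat F(x)=\int F(\{x>\alpha\})\,d\alpha$ and $F\ge0$. So any $x$ with $\Lambda(x)<0$ has a feasible level set of value less than $\theta$.

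**The estimator.** At $x$, choose $S$ uniformly among the $n$ sets with $\varphi_S\neq0$. Let $y^S$ be the greedy vector of $\varphi_S(\chi_S-1)$ for the ordering that sorts $x$, with ties broken by index. Then

$$g=ny^S-\theta(\mathbf e_s-\mathbf e_t)$$

is an unbiased estimate of a subgradient of $\Lambda$. The vector $y^S$ is supported on $S$, sums to zero, and has entries of absolute value at most $2|\varphi_S|$. Put $g_C=g(C)/h(C)$ and $B=4k3^k$. Lemma 6 and (10) give

$$|g_C|\le Bn,\qquad\mathbb Eg_C^2\le B^2n.$$

**The iteration.** Run exponential weights on the $2|\mathcal C|$ generators of $\mathcal X$, with losses $\pm g_C$. Each iterate is the weighted mean of the generators. Use rate $\eta$ for $T$ steps, where

$$\delta=\frac{\varepsilon}{128k^2\Gamma},\qquad\eta=\frac{\delta}{B^2n},\qquad T=\Big\lceil\frac{\ln(2|\mathcal C|)}{\eta\delta}\Big\rceil=\tilde O(m/\varepsilon^2).$$

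Since $\eta|g_C|\le1$, the regret is at most $\ln(2|\mathcal C|)/\eta$ plus $\eta$ times the sum of the weighted mean squared losses [11, Chapter 1]. Taking expectations and using convexity, the mean iterate $\bar x$ satisfies

$$\mathbb E\Lambda(\bar x)-\min_{\mathcal X}\Lambda\le2\rho\delta=\varepsilon\theta/8.$$

By Markov's inequality, $\Lambda(\bar x)<0$ with probability at least $3/4$.

A step reads and changes only the unnormalized weights of sets meeting $S\cup\{s,t\}$, of which there are $\tilde O(1)$. We maintain the total weight and the running sum of its reciprocals. A generator's contribution to $\bar x$ then needs updating only when its weight changes, and once at the end. Each step therefore costs $\tilde O(1)$. ∎

### Theorem 8

If $\widehat F(z)=0$, return $z$. Otherwise $\min P\ge1/32$. Indeed, either some $|w_i-z_i|\ge1/4$, or a level set of $z$ of positive value is a level set of $w$ over an interval of length at least $1/2$.

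Restrict $w$ to the grid $\delta\mathbb Z\cap[-M,M]$. For a suitable power of two $\delta=\varepsilon/(mM)^{O(1)}$, this raises the optimum by at most $\varepsilon/100$. Let $\alpha$ run over the midpoints of the grid cells, and put

$$\Phi_\alpha(A)=\lambda F(A)+\sum_{i\in A}(\alpha-z_i)_++\sum_{i\notin A}(z_i-\alpha)_+.$$

Then $P(w)=\delta\sum_\alpha\Phi_\alpha(\{w>\alpha\})$ for every grid vector $w$. The functions $\Phi_\alpha$ are nonnegative and satisfy (4).

**The recursion.** A subproblem consists of a range $I$ of midpoints and sets $L\subseteq U$. Initially $I$ contains all midpoints, $L=\emptyset$ and $U=V$. If $L=U$, assign this set to all of $I$. Otherwise choose $\alpha$ uniformly among the midpoints that leave at most $2|I|/3$ on either side. There are at least $|I|/3$ of them.

Find $A$ between $L$ and $U$ with value at most $(1+\varepsilon')\phi_I(\alpha)$, where

$$\phi_I(\alpha)=\min_{L\subseteq B\subseteq U}\Phi_\alpha(B).$$

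Assign $A$ to $\alpha$. Recurse on the nonempty ranges above and below $\alpha$, with $(L,A)$ and $(A,U)$ respectively. The depth is at most $D=O(\log(mM/\varepsilon))$. The assigned sets are nested, so they define $w$.

**Cost.** To find $A$, merge $L$ into a new element $s$ and $V\setminus U$ into a new element $t$. For $i\in U\setminus L$, add an undirected edge $it$ of weight $(\alpha-z_i)_+$ and an edge $si$ of weight $(z_i-\alpha)_+$. The resulting function is symmetric, submodular and of order at most $\max\{k,2\}$. On feasible sets it equals $\Phi_\alpha$ minus a nonnegative constant. So Lemma 7 applies after scaling to integers.

Its Fourier expansion is obtained from the monomials meeting $U\setminus L$. The one remaining coefficient, at $\{s,t\}$, is determined by $F(L)$, which we pass down the recursion. At each depth a monomial meets at most $k$ of the disjoint sets $U\setminus L$. The total cost is $\tilde O(m/\varepsilon'^2)$.

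**Error.** For the analysis, replace any failed call to Lemma 7 by an exact answer. With enough repetitions, this changes the run with probability at most $1/10$.

By (4), splitting $I$ at $\alpha$ raises the constrained minimum at each midpoint of $I$ by at most $\varepsilon'\phi_I(\alpha)$. The expected total increase is at most $3\varepsilon'\sum_{\alpha\in I}\phi_I(\alpha)$. Put $P_0=\delta\sum_\alpha\min\Phi_\alpha$. Then

$$P_0\le P(w),\qquad\mathbb EP(w)\le(1+3\varepsilon')^DP_0,\qquad P_0\le\min P+\varepsilon/100.$$

Take $\varepsilon'=\varepsilon/(60D)$, so that the expected excess over $P_0$ is at most $\varepsilon P_0/10$. By Markov's inequality, with probability at least $4/5$,

$$P(w)\le(1+\varepsilon/2)(\min P+\varepsilon/100)\le(1+\varepsilon)\min P.$$

The overall success probability is at least $7/10$. ∎
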